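# The Computational Price of Testable Learning and a Converse to the Moment-Matching Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testable learning, introduced by Rubinfeld and Vasilyan [RV23], asks for an agnostic learner that checks its own distributional assumption. Gollakota, Klivans and Kothari [GKK23] showed that checking moments suffices whenever the concepts have low-degree sandwiching polynomials. Their running times are qualitatively those of ordinary agnostic learning, and the known separations between the two models are statistical.

We show that testability also has a computational price, and we determine it for statistical query (SQ) algorithms under the Gaussian. For every rotation-invariant family satisfying a mild regularity condition, the SQ complexity of testable learning is $d^{k\pm o(1)}$, where $k$ is the sandwiching degree. For halfspaces the exponent is $(\pi/4+o(1))/\epsilon^2$, against $(\pi/16+o(1))/\epsilon^2$ for agnostic learning. Thus testability costs a fourth power.

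The price can be superpolynomial even when the VC dimension is polynomial. Intersections of $d$ origin-centered halfspaces are agnostically learnable in polynomial time, but their testable SQ complexity is $d^{\Omega(\log d)}$. For Lipschitz networks with one hidden layer, we obtain a separation against all polynomial-time algorithms under standard lattice assumptions.

## 1 Introduction

An agnostic learner for a class $\mathcal C$ receives arbitrarily labeled examples and must come within $\epsilon$ of the error $\mathsf{opt}$ of the best concept. Efficient algorithms generally assume something about the marginal, most often that it is the standard Gaussian on $\mathbb R^d$ [KKMS08, KOS08]. A *testable* learner [RV23] may not take this on trust. It can reject its input, but it must accept when the marginal is Gaussian, and any hypothesis that it outputs must have error at most $\mathsf{opt}+\epsilon$.

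How much computation does this stronger guarantee cost? For halfspaces, both models have SQ complexity between $d^{\Omega(1/\epsilon^2)}$ and $d^{\widetilde O(1/\epsilon^2)}$ [DKPZ21, GKK23]. Slot, Tiegel and Wiedmer [STW24] asked whether richer classes carry a price. They showed that constant-degree polynomial threshold functions remain learnable in polynomial time for fixed $\epsilon$.

Separations are known for convex sets and monotone functions [RV23], but these classes need exponentially many *samples* to learn testably. Such obstructions are governed by Rademacher complexity [GKK23], and they disappear when the VC dimension is polynomial. To our knowledge, it has remained open whether testable learning from random examples is computationally harder than agnostic learning for a natural class of polynomial VC dimension. We show that it is.

### 1.1 Our results

Let $Q_{\rm test}(\mathcal C,\epsilon)$ be the least $n$ such that $n$ statistical queries of tolerance $n^{-1/2}$ suffice for testable learning with respect to the Gaussian. Define $Q_{\rm agn}(\mathcal C,\epsilon)$ in the same way for agnostic learning. Throughout, $\epsilon\in(0,1/2)$ is fixed as $d$ grows.

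**Sandwiching is necessary.** For a $\{\pm1\}$-valued function $f$, put
$$\alpha_k(f)=\frac12\inf_{p}\mathbb E|f-p|,\qquad \sigma_k(f)=\frac14\inf_{p_l\le f\le p_u}\mathbb E[p_u-p_l].$$
The polynomials have degree at most $k$, the inequalities hold pointwise, and the expectations are Gaussian. For a family $\mathcal C=(\mathcal C_d)_{d\ge1}$, take suprema over all $d$ and all $f\in\mathcal C_d$. Our first theorem applies to families that are closed under rotations and dummy variables (*invariant*), and whose concepts have no isolated pieces of measure zero (*regular*).

**Theorem 1.1** (Exact SQ exponents; see Theorems 4.1 and 4.2). *Let $\mathcal C$ be an invariant family of regular concepts, and let $k\ge1$.*

- *If $\sigma_k(\mathcal C)<\epsilon<\sigma_{k-1}(\mathcal C)$, then $Q_{\rm test}(\mathcal C_d,\epsilon)=d^{k\pm o(1)}$.*
- *If $\alpha_k(\mathcal C)<\epsilon<\alpha_{k-1}(\mathcal C)$, then $Q_{\rm agn}(\mathcal C_d,\epsilon)=d^{k\pm o(1)}$.*

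The key idea comes from [GKK23], where a duality between moment matching and sandwiching is used to design testers. We use it to design hard instances. If $f$ cannot be sandwiched, there are two distributions that match the Gaussian moments but disagree on the mean of $f$. We make them the laws of the positive and the negative examples. Against an agnostic learner these two laws must average to the Gaussian, whereas against a testable learner they need not. This one constraint accounts for the entire difference between the exponents.

**Application: halfspaces.** The constraint already matters for a single halfspace.

**Theorem 1.2** (Testability costs a fourth power; see Theorem 5.1). *For the class $\mathcal H_d$ of halfspaces,*
$$Q_{\rm agn}(\mathcal H_d,\epsilon)=d^{(\pi/16+o(1))/\epsilon^2},\qquad Q_{\rm test}(\mathcal H_d,\epsilon)=d^{(\pi/4+o(1))/\epsilon^2},$$
*where first $d\to\infty$ and then $\epsilon\to0$.*

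The proof shows that degree-$k$ polynomials behave like functions of bandwidth $\sqrt{2k}$. Against an agnostic learner, the adversary can hide a square wave of this frequency. Against a testable learner it can hide a comb of spikes, which gives twice the advantage. Both advantages scale as $k^{-1/2}$, so the degrees differ by a factor of four.

**Superpolynomial separations.** Let $\mathcal K_{d,m}$ be the class of intersections of at most $m$ origin-centered halfspaces. Its VC dimension is $O(md\log m)$, and it is agnostically learnable in time $d^{O(1/\epsilon^4)}$ for every $m$ [KOS08].

**Theorem 1.3** (Polyhedral cones; see Theorem 6.1). *For every $\epsilon$ we have $Q_{\rm agn}(\mathcal K_{d,d},\epsilon)=d^{O(1)}$. In contrast, $Q_{\rm test}(\mathcal K_{d,d},\epsilon)$ is $d^{O(1)}$ for $\epsilon>1/4$ and at least $d^{\Omega(\log d)}$ for $\epsilon<1/4$.*

The last separation is not confined to SQ algorithms. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathcal N_d$ consist of the concepts $\operatorname{sign}(x_0-g(x'))$, where $g$ is a $1$-Lipschitz ReLU network with one hidden layer of at most $5d$ units.

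**Theorem 1.4** (Lipschitz networks; see Theorem 6.3). *The class $\mathcal N_d$ has polynomial VC dimension and is agnostically learnable in time $d^{O(1/\epsilon^4)}$. It is not testably learnable in polynomial time for any $\epsilon<1/2$, unless GapSVP can be approximated within polynomial factors in quantum polynomial time.*

**Comparison to the technique of [DKPZ21].** Diakonikolas, Kane, Pittas and Zarifis, following [DFTWW15], used $L^1$ duality to show that polynomial regression is optimal for agnostic SQ learning, up to constants in the exponent and in the error. Their instances have exactly Gaussian marginals, so they cannot separate the two models. Theorem 1.2 also leaves no room to lose constants. We avoid such losses by matching moments on the sphere, so that the norm of an example carries no information.

### 1.2 Related work

The duality in [GKK23] extends Bazzi's duality for bounded independence [Baz09]. Recent upper bounds based on sandwiching include [KSV26, DIKM26]. Lange and Qiao [LQ26] show that membership queries cannot make testable learning faster than sample-based agnostic learning, which leads to gaps when the ordinary learner has such queries. Testable learning under Massart noise [DIKL26] involves a promise on the labels, so the comparison there is with learners that are not agnostic.

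Several of our ingredients come from earlier work. Hidden-direction lower bounds and smoothed Gauss–Hermite quadrature are due to [DKS17], and [KSV24] applied hidden directions to learning with distribution shift. Labeling a suspect distribution $+1$ and the reference distribution $-1$ appears in [BDF26]; for exact exponents we must perturb both classes. Spherical harmonics are used for SQ bounds in [JKMS25].

Our hard cone is a homogenized cube, and [HSSV22] used the cube to prove agnostic lower bounds for general intersections. The factor of two between one-sided and two-sided band-limited approximation of the sign function is classical [Vaa85]. Rejection sampling from continuous LWE follows [BRST21], and [Tie23] used that problem for hardness of agnostic learning.

## 2 Preliminaries

### 2.1 Notation and conventions

We write $\gamma_d$ for the standard Gaussian on $\mathbb R^d$ and $\varphi$ for the density of $\gamma_1$. Unmarked expectations are Gaussian, and $\operatorname{sign}(0)=1$. The Fourier transform is $\widehat u(\xi)=\int u(z)e^{-i\xi z}dz$.

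The orthonormal Hermite polynomials for $\gamma_1$ are $H_0,H_1,\dots$. In any dimension, $\Phi_k(x)$ is the vector of orthonormal Hermite polynomials of degree at most $k$. Its first entry is $1$, so $\mathbb E\Phi_k=e_1$. Hypercontractivity and Hölder's inequality give
$$(\mathbb Ep^2)^{1/2}\le3^k\,\mathbb E|p|\qquad\text{whenever }\deg p\le k.\tag{2.1}$$

A family $(\mathcal C_d)$ is *invariant* if $x\mapsto f(Ux)$ lies in $\mathcal C_d$ whenever $f\in\mathcal C_r$ and $U\in\mathbb R^{r\times d}$ has orthonormal rows. A Borel function $f:\mathbb R^r\to\{\pm1\}$ is *regular* if every neighborhood of every point $z$ meets $\{f=f(z)\}$ in positive measure. Halfspaces and closed convex sets with nonempty interior are regular.

### 2.2 Learning models

We allow randomized hypotheses $h:\mathbb R^d\to[-1,1]$, with loss $L(h,\mathcal D)=\frac12\mathbb E_{\mathcal D}|h(x)-y|$. Thresholding at the best point of a fine grid makes such a hypothesis Boolean at arbitrarily small cost. Let $\mathsf{opt}(\mathcal C,\mathcal D)=\inf_{f\in\mathcal C}L(f,\mathcal D)$.

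**Definition 2.1** ([RV23], in the single-algorithm form of [BDF26]). An algorithm that either rejects or outputs a hypothesis *testably learns* $\mathcal C$ up to excess error $\epsilon$ if the following hold for every distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$.

- (Soundness.) With probability at most $0.1$ it outputs an $h$ with $L(h,\mathcal D)>\mathsf{opt}(\mathcal C,\mathcal D)+\epsilon$.
- (Completeness.) If $\mathcal D$ has marginal $\gamma_d$, it rejects with probability at most $0.1$.

It *agnostically learns* $\mathcal C$ if these conditions hold for every $\mathcal D$ with marginal $\gamma_d$.

An SQ algorithm [Kea98] with tolerance $\tau$ submits functions $\psi(x,y)\in[-1,1]$ and receives values within $\tau$ of $\mathbb E_{\mathcal D}\psi$. It must succeed for every valid choice of answers.

**Theorem 2.2** ([FGV17]). *The mean of a random vector in the unit ball of $\mathbb R^N$ can be found to Euclidean error $\eta$ using $2N$ queries of tolerance $\Omega(\eta)$.*

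Both of our SQ lower bounds use the following standard simulation.

**Lemma 2.3.** *Let $\mathcal D_0$ have marginal $\gamma_d$ and satisfy $L(h,\mathcal D_0)\ge\ell$ for all $h$. Let $\mathcal D_U$ be a random distribution that always satisfies $\mathsf{opt}(\mathcal C,\mathcal D_U)<\ell-\epsilon-\tau$. Suppose that for every query $\psi$,*
$$\mathbb P_U\big[\,|\mathbb E_{\mathcal D_U}\psi-\mathbb E_{\mathcal D_0}\psi|>\tau\,\big]\le\rho.$$
*Then any testable learner making $q$ queries of tolerance $\tau$ has $(q+1)\rho\ge0.8$. If every $\mathcal D_U$ has marginal $\gamma_d$, the same holds for agnostic learners.*

*Proof.* Run the algorithm with the exact answers for $\mathcal D_0$. This run is independent of $U$, and it outputs some $h$ with probability at least $0.9$. Count the loss of $h$ as one more query. With probability at least $0.9-(q+1)\rho$, there is an output and all $q+1$ answers are also valid for $\mathcal D_U$. On that event,
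$$L(h,\mathcal D_U)\ge\ell-\tau>\mathsf{opt}(\mathcal C,\mathcal D_U)+\epsilon.$$
Now apply soundness to the oracle for $\mathcal D_U$ that returns $\mathbb E_{\mathcal D_0}\psi$ whenever this answer is valid. It shows that the event has probability at most $0.1$. ∎

### 2.3 Two classical inequalities

**Theorem 2.4** (Chebyshev–Markov–Stieltjes; see [Akh65, Chapter 2]). *Let $K_n(t)=\sum_{j<n}H_j(t)^2$. If two distributions on $\mathbb R$ have the same moments as $\gamma_1$ up to degree $2n-2$, their distribution functions differ at $t$ by at most $1/K_n(t)$.*

**Theorem 2.5** (Sz.-Nagy [SzN53]; see also [Vaa85]). *For every $\omega>0$ there is a function $\kappa$ with $\int|\kappa|=\pi/(2\omega)$ such that $\widehat\kappa(\xi)=1/(i\xi)$ for all $|\xi|\ge\omega$.*

## 3 Duality

We need a version of the duality of [GKK23] whose witnesses have bounded densities. Let $\mathcal W_k$ be the set of bounded Borel functions $w\ge0$ on $\mathbb R^r$ with $\mathbb E[w\Phi_k]=e_1$. These are the bounded densities, relative to $\gamma_r$, that match its moments up to degree $k$.

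**Theorem 3.1.** *For every regular $f:\mathbb R^r\to\{\pm1\}$,*
$$\sigma_k(f)=\frac14\sup_{w_\pm\in\mathcal W_k}\mathbb E[(w_+-w_-)f],\qquad \alpha_k(f)=\frac14\sup_{\substack{w_\pm\in\mathcal W_k\\ w_++w_-=2}}\mathbb E[(w_+-w_-)f].$$

*Proof.* The second identity is the $L^1$ duality used in [DKPZ21]. By Hahn–Banach, $2\alpha_k(f)$ is the maximum of $\mathbb E[gf]$ over functions $|g|\le1$ with $\mathbb E[g\Phi_k]=0$. Put $w_\pm=1\pm g$.

For the first identity, every sandwich satisfies $\mathbb E[(w_+-w_-)f]\le\mathbb E[p_u-p_l]$. For the reverse inequality, define
$$V(b)=\sup\{\mathbb E[wf]:\ w\ge0\text{ bounded},\ \mathbb E[w\Phi_k]=b\}.$$
This function is concave and positively homogeneous, and $|V(b)|\le b_1$ whenever $b$ is feasible.

Let $B$ be the unit ball. The matrix $\mathbb E[\mathbf 1_B\Phi_k\Phi_k^\top]$ is invertible, so the functions $w=1+\mathbf 1_B\langle c,\Phi_k\rangle$ with $c$ small make a neighborhood of $e_1$ feasible. Hence $V$ has a supergradient $c$ at $e_1$. Homogeneity forces $V(e_1)=\langle c,e_1\rangle$, and therefore $V(b)\le\langle c,b\rangle$ for all $b$.

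Put $p_u=\langle c,\Phi_k\rangle$. Then $\mathbb E[w(p_u-f)]\ge0$ for every bounded $w\ge0$, so $p_u\ge f$ almost everywhere. By continuity and regularity, $p_u\ge f$ everywhere. Moreover, $\mathbb Ep_u=V(e_1)=\sup_{w\in\mathcal W_k}\mathbb E[wf]$. The same argument applied to $-f$ gives $p_l\le f$ with $\mathbb Ep_l=\inf_{w\in\mathcal W_k}\mathbb E[wf]$. ∎

## 4 Exact SQ exponents via moment matching

### 4.1 Upper bound

We implement the moment tester of [GKK23] and the regression algorithm of [KKMS08] without any loss in the exponent.

**Theorem 4.1.** *Fix $k$ and $0<\epsilon_0<\epsilon<1/2$, and let $\mathcal C$ be any class on $\mathbb R^d$. If $\sigma_k(f)<\epsilon_0$ for all $f\in\mathcal C$, then $Q_{\rm test}(\mathcal C,\epsilon)=O(d^k)$. If $\alpha_k(f)<\epsilon_0$ for all $f\in\mathcal C$, then $Q_{\rm agn}(\mathcal C,\epsilon)=O(d^k)$.*

*Proof.* Let $\Phi=\Phi_k$ have length $N=O(d^k)$. Put $R=3^{k+1}$ and $\delta=(\epsilon-\epsilon_0)/(6R)$. The polynomials supplied by either hypothesis have $L^1$ norm at most $3$. By (2.1), their Hermite coefficient vectors have norm at most $R$.

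Let $\chi(x)$ indicate the event $\|\Phi(x)\|\le\sqrt N/\delta$. By Theorem 2.2, for any $|g|\le1$ we can estimate $\mathbb E_{\mathcal D}[g(x,y)\chi\Phi]$ within $\delta$, using $2N$ queries of tolerance $\Omega(\delta^2/\sqrt N)$. The algorithm makes a constant number of such estimates.

1. Estimate $\mathbb E_{\mathcal D}[\chi\Phi]$. Reject if the estimate is farther than $2\delta$ from $e_1$.
2. Run projected subgradient descent on $J(c)=\mathbb E_{\mathcal D}[\chi\,|\langle c,\Phi\rangle-y|]$ over $\|c\|\le R$. Start at $0$ and take $T=\lceil4R^2/\delta^2\rceil$ steps of size $R/(2\sqrt T)$. At each step, estimate the subgradient $\mathbb E_{\mathcal D}[\operatorname{sign}(\langle c,\Phi\rangle-y)\chi\Phi]$, and reject if the estimate has norm above $2$.
3. Let $\bar c$ be the average iterate. Output $h=\langle\bar c,\Phi\rangle$, clipped to $[-1,1]$.

For completeness, suppose the marginal is Gaussian. Markov's inequality gives $\mathbb P[\chi=0]\le\delta^2$. Bessel's inequality then gives $\|\mathbb E[\chi\Phi]-e_1\|\le\delta$, and it also bounds each subgradient by $1$. So the algorithm does not reject.

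For soundness, suppose it does not reject. Then $\|\mathbb E_{\mathcal D}[\chi\Phi]-e_1\|\le3\delta$, and the first coordinate gives $\mathbb P_{\mathcal D}[\chi=0]\le3\delta$. The average regret with respect to the estimated subgradients is at most $2R/\sqrt T\le\delta$. Estimation errors add at most $2R\delta$. Hence
$$2L(h,\mathcal D)\le J(\bar c)+6\delta\le\min_{\|c\|\le R}J(c)+9R\delta.$$

Given $f\in\mathcal C$, take a sandwich with $\mathbb E[p_u-p_l]\le4\epsilon_0$. Its midpoint $p$ satisfies $|f-p|\le(p_u-p_l)/2$, so
$$\min J\le2L(f,\mathcal D)+\tfrac12\mathbb E_{\mathcal D}[\chi(p_u-p_l)]\le2L(f,\mathcal D)+2\epsilon_0+3R\delta.$$
Thus $L(h,\mathcal D)\le L(f,\mathcal D)+\epsilon_0+6R\delta=L(f,\mathcal D)+\epsilon$.

In the agnostic case the marginal is Gaussian, and an $L^1$ approximator gives $\min J\le2L(f,\mathcal D)+2\epsilon_0$ directly. ∎

### 4.2 Lower bound

**Theorem 4.2.** *Let $\mathcal C$ be an invariant family of regular concepts. Fix $k\ge1$, $a>0$ and $\eta\in(0,1)$. If $\epsilon<\sigma_{k-1}(\mathcal C)$, then for large $d$ no algorithm testably learns $\mathcal C_d$ up to excess error $\epsilon$ with $d^a$ queries of tolerance $\tau=d^{-(k-\eta)/2}$. If $\epsilon<\alpha_{k-1}(\mathcal C)$, the same holds for agnostic learning.*

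We first move the witnesses of Theorem 3.1 to the sphere. Fix $r$. For $x\sim\gamma_d$, let $Z=(x_1,\dots,x_r)$ and $Z_d=\sqrt d\,Z/\|x\|$.

**Lemma 4.3.** *Let $w\in\mathcal W_{k-1}$ have positive infimum. For large $d$ there is a function $w_d\ge0$ such that*
$$\mathbb E[(w_d(Z_d)-1)\Phi_{k-1}(Z_d)]=0,\qquad\|w_d-w\|_\infty\to0,\qquad\mathbb E|w_d(Z_d)-w(Z)|\to0.$$
*Moreover, $w_d-1$ depends linearly on $w-1$.*

*Proof.* The density of $Z_d$ is proportional to $(1-\|z\|^2/d)_+^{(d-r-2)/2}$. It converges pointwise to the Gaussian density and is $O(e^{-\|z\|^2/4})$ for large $d$. Therefore $\mathbb Eg(Z_d)\to\mathbb Eg(Z)$ for every Borel $g$ of polynomial growth.

Write $\Phi=\Phi_{k-1}$ and let $B$ be the unit ball. Set $w_d=w-\mathbf 1_B\langle c_d,\Phi\rangle$, where
$$c_d=\mathbb E\big[(\mathbf 1_B\Phi\Phi^\top)(Z_d)\big]^{-1}\,\mathbb E\big[((w-1)\Phi)(Z_d)\big].$$
This gives the moment identity and linearity. The matrix has an invertible limit and the vector tends to zero. Hence $\|w_d-w\|_\infty\to0$, and $w_d\ge0$ for large $d$.

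Finally, $Z_d-Z\to0$ in probability, so $\mathbb E|w'(Z_d)-w'(Z)|\to0$ for every bounded continuous $w'$. It follows that $\limsup\mathbb E|w(Z_d)-w(Z)|\le2\,\mathbb E|w-w'|$. The right side can be made arbitrarily small. ∎

The next lemma, proved in Appendix A, says that a random rotation hides such a density from any fixed query. Inner products on the sphere use the uniform probability measure.

**Lemma 4.4.** *Fix $k\ge1$ and $a,\eta,A>0$. Let $u,v\in L^2(S^{d-1})$ have norm at most $A$, with $u$ orthogonal to all polynomials of degree less than $k$. For a uniformly random $U\in SO(d)$,*
$$\mathbb P\big[\,|\langle v,u\circ U\rangle|>d^{-(k-\eta)/2}\,\big]=O(d^{-a}),$$
*uniformly in $u$ and $v$.*

*Proof of Theorem 4.2.* Choose $r$ and $f\in\mathcal C_r$ with $\sigma_{k-1}(f)>\epsilon$. Theorem 3.1 gives $w_\pm\in\mathcal W_{k-1}$ with
$$\epsilon_1:=\tfrac14\mathbb E[(w_+-w_-)f]>\epsilon.$$
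After replacing $w_\pm$ by $(1-s)w_\pm+s$ for a small $s>0$, we may assume that both have positive infimum. Let $w_{\pm,d}$ be given by Lemma 4.3.

For $\theta\in S^{d-1}$ and $y\in\{\pm1\}$, put
$$u_y(\theta)=w_{y,d}(\sqrt d\,\theta_1,\dots,\sqrt d\,\theta_r)-1.$$
Averaging a polynomial on the sphere over rotations of the last $d-r$ coordinates gives a polynomial in $\theta_1,\dots,\theta_r$ of no larger degree. So $u_y$ is orthogonal to every polynomial of degree less than $k$.

Define $\mathcal D_U$ by drawing $y$ uniformly and then drawing $x$ with density $1+u_y(Ux/\|x\|)$ relative to $\gamma_d$. The concept $f((Ux)_1,\dots,(Ux)_r)$ belongs to $\mathcal C_d$, and its loss is
$$\tfrac12-\tfrac14\mathbb E\big[(w_{+,d}-w_{-,d})(Z_d)\,f(Z)\big]=\tfrac12-\epsilon_1+o(1).$$

Let $\mathcal D_0$ be $\gamma_d$ with independent uniform labels. Every hypothesis has loss $1/2$ under $\mathcal D_0$. For a query $\psi$, put $v_y(\theta)=\mathbb E\,\psi(\|x\|\theta,y)$. The norm and direction of a Gaussian vector are independent, so
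$$\mathbb E_{\mathcal D_U}\psi-\mathbb E_{\mathcal D_0}\psi=\tfrac12\sum_y\langle v_y,u_y\circ U\rangle.$$
By Lemma 4.4, this exceeds $\tau$ in absolute value with probability $O(d^{-a-1})$. Lemma 2.3 now rules out $d^a$ queries.

For agnostic learning, start from the second identity in Theorem 3.1. Both modifications preserve $w_++w_-=2$. Thus every $\mathcal D_U$ has marginal $\gamma_d$, and Lemma 2.3 applies again. ∎

Theorem 1.1 follows from Theorem 4.1 and from Theorem 4.2 with $a=k$ and $\eta$ arbitrarily small.

## 5 The price of testability for halfspaces

Let $f_t(z)=\operatorname{sign}(z-t)$. Composing a polynomial with a unit linear form preserves its degree and its Gaussian law. So $\alpha_k(\mathcal H)=\sup_t\alpha_k(f_t)$, and likewise for $\sigma_k$.

**Theorem 5.1.** *As $k\to\infty$,*
$$\alpha_k(\mathcal H)\sim\frac14\sqrt{\frac\pi k},\qquad\sigma_k(\mathcal H)\sim\frac12\sqrt{\frac\pi k}.$$
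*Consequently, the upper and lower limits of $\log_dQ_{\rm agn}(\mathcal H_d,\epsilon)$ as $d\to\infty$ are both $(\pi/16+o(1))/\epsilon^2$ as $\epsilon\to0$. For $Q_{\rm test}$ they are both $(\pi/4+o(1))/\epsilon^2$.*

We first identify the frequencies that degree-$k$ polynomials can resolve. We then bound each quantity from both sides, and finish the proof in Section 5.3.

### 5.1 Degree $k$ corresponds to bandwidth $\sqrt{2k}$

As in [GKK23], we pass from moments to Fourier transforms. A Taylor expansion would lose a constant factor here, so we square a Hermite expansion instead.

**Lemma 5.2.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following hold for large $k$.*

*(a) If $|g|\le1$ and $\mathbb E[g\Phi_k]=0$, then $|\widehat{g\varphi}(\xi)|\le|\xi|e^{-ck}$ for $|\xi|\le(1-\delta)\sqrt{2k}$.*

*(b) If $\deg p\le k$, then $|\widehat{p\varphi}(\xi)|\le e^{-c\xi^2}\,\mathbb E|p|$ for $|\xi|\ge(1+\delta)\sqrt{2k}$.*

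*Proof.* (a) Let $v(z)=e^{-i\xi z/2}$ and $\mu=\xi^2/4\le(1-\delta)^2k/2$. The $j$th Hermite coefficient of $v$ has squared modulus $e^{-\mu}\mu^j/j!$. Let $q$ be the Hermite truncation of $v$ to degree $n=\lfloor k/2\rfloor$. By the Chernoff bound,
$$\mathbb E|v-q|^2=\mathbb P[\mathrm{Poi}(\mu)>n]\le\mu\,\mathbb P[\mathrm{Poi}(\mu)\ge n]\le\mu e^{-2ck}.$$
We have $\deg q^2\le k$ and $\mathbb E|v+q|^2\le4$. Cauchy–Schwarz therefore gives
$$|\widehat{g\varphi}(\xi)|=|\mathbb E[g(v^2-q^2)]|\le2\sqrt\mu\,e^{-ck}=|\xi|e^{-ck}.$$

(b) Let $\Psi_j$ be the orthonormal Hermite functions for Lebesgue measure. Each is a degree-$j$ polynomial times $e^{-z^2/2}$, and they satisfy $|\Psi_j|\le1$ and $\widehat\Psi_j=\sqrt{2\pi}(-i)^j\Psi_j$. Thus $p\varphi=\sum_{j\le k}b_j\Psi_j$ with $|b_j|\le\mathbb E|p|$, and
$$|\widehat{p\varphi}(\xi)|^2\le2\pi(k+1)(\mathbb E|p|)^2\sum_{j\le k}\Psi_j(\xi)^2.$$
For any $s>0$, Mehler's formula gives
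$$\sum_{j\le k}\Psi_j(\xi)^2\le e^{2sk}\sum_{j\ge0}e^{-2sj}\Psi_j(\xi)^2=\frac{\exp(2sk-\xi^2\tanh s)}{\sqrt{\pi(1-e^{-4s})}}.$$
Fix $s$ small enough that $\tanh s>s/(1+\delta)^2$. Since $2k\le\xi^2/(1+\delta)^2$, the claim follows. ∎

### 5.2 Approximating and sandwiching a threshold

Put $\beta_k=\pi\varphi(0)/\sqrt{2k}=\frac12\sqrt{\pi/k}$. In the proofs below, we first let $k\to\infty$ and then $\delta\to0$.

**Lemma 5.3.** $\sup_t\alpha_k(f_t)\sim\beta_k/2$.

*Proof.* For the upper bound, let $\omega=(1-\delta)\sqrt{2k}$ and take $\kappa$ from Theorem 2.5. Let $|g|\le1$ satisfy $\mathbb E[g\Phi_k]=0$. Put $u=g\varphi$ and $G(t)=\int_{-\infty}^tu$. Since $\int u=0$, the function $G$ is integrable, $\widehat G(\xi)=\widehat u(\xi)/(i\xi)$, and $\mathbb E[gf_t]=-2G(t)$.

The transform of the continuous function $G-\kappa*u$ vanishes for $|\xi|\ge\omega$. Elsewhere it is at most $(1+\pi/2)e^{-ck}$, by Lemma 5.2(a). Fourier inversion gives
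$$|G(t)|\le|(\kappa*u)(t)|+\omega e^{-ck}\le\frac{\pi\varphi(0)}{2\omega}+\omega e^{-ck}.$$
By Theorem 3.1, the right side bounds $\alpha_k(f_t)$ for every $t$.

For the lower bound, let $\omega=(1+\delta)\sqrt{2k}$ and
$$g(z)=\operatorname{sign}(\sin\omega z)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\sin j\omega z}{j},$$
where the series converges in $L^2(\gamma_1)$. It suffices to consider degree-$k$ polynomials $p$ with $\mathbb E|f_0-p|\le1$, and these have $\mathbb E|p|\le2$. Lemma 5.2(b) gives $|\mathbb E[gp]|\le e^{-\Omega(k)}$.

The primitive $T(z)=\int_0^zg$ is a triangular wave of period $2\pi/\omega$ and mean $\pi/(2\omega)$. Integrating by parts and then averaging over periods,
$$\mathbb E[gf_0]=2\int_0^\infty T(z)\,z\varphi(z)\,dz=(1+o(1))\frac{\pi\varphi(0)}{\omega}.$$
The bound follows from $\mathbb E|f_0-p|\ge\mathbb E[g(f_0-p)]$. ∎

**Lemma 5.4.** $\sup_t\sigma_k(f_t)\sim\beta_k$.

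*Proof.* For the lower bound, let $p_l\le f_0\le p_u$ and put $p=p_u-p_l$. Then $p\ge0$, and $p(0)\ge2$ by continuity. Let $\omega=(1+\delta)\sqrt{2k}$. Poisson summation and Lemma 5.2(b) give
$$\frac{4\pi\varphi(0)}\omega\le\frac{2\pi}\omega\sum_{j\in\mathbb Z}(p\varphi)\Big(\frac{2\pi j}\omega\Big)=\sum_{j\in\mathbb Z}\widehat{p\varphi}(j\omega)\le(1+o(1))\,\mathbb Ep.$$
Hence $\sigma_k(f_0)\ge(1-o(1))\pi\varphi(0)/\omega$.

For the upper bound, let $n=\lfloor k/2\rfloor+1$. Theorems 3.1 and 2.4 give $\sigma_k(f_t)\le1/(2K_n(t))$. Put $X=\sqrt n\,H_nH_{n-1}$. The three-term recurrence, the identity $H_j'=\sqrt jH_{j-1}$ and the Christoffel–Darboux formula yield
$$K_n'=tK_n-X,\qquad K_n=n(H_n^2+H_{n-1}^2)-tX.$$

For $0\le t\le\sqrt n$, the second identity gives $K_n\ge(2\sqrt n-t)|X|\ge\sqrt n|X|$. The first then gives $(\ln K_n)'\ge t-1/\sqrt n$, so $K_n(t)\ge e^{-1/(2n)}K_n(0)$. For $t>\sqrt n$ we have $K_n(t)\ge1+t^2>n$. Finally, $K_n$ is even, and with $l=\lfloor n/2\rfloor$,
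$$K_n(0)=n\binom{2l}{l}4^{-l}\sim\sqrt{2n/\pi}\sim\sqrt{k/\pi}.$$
Therefore $\sup_t\sigma_k(f_t)\le(1+o(1))\beta_k$. ∎

### 5.3 Proof of Theorem 5.1

Lemmas 5.3 and 5.4 give the two asymptotic formulas. By Theorems 4.1 and 4.2, the upper and lower limits of $\log_dQ_{\rm test}$ lie between
$$\min\{k:\sigma_k(\mathcal H)\le\epsilon\}\quad\text{and}\quad\min\{k:\sigma_k(\mathcal H)<\epsilon\}.$$
Both are $(\pi/4+o(1))/\epsilon^2$. The same argument with $\alpha_k$ gives $(\pi/16+o(1))/\epsilon^2$. ∎

## 6 Superpolynomial separations

Both separations use concepts that compare $x_0$ with a function of $x'$. Under the Gaussian, this function is nearly constant. On a distribution that only looks Gaussian, it concentrates around a different value.

### 6.1 Polyhedral cones

**Theorem 6.1.** *Fix $\epsilon$. Uniformly in $m$, we have $Q_{\rm agn}(\mathcal K_{d,m},\epsilon)=d^{O(1)}$, and also $Q_{\rm test}(\mathcal K_{d,m},\epsilon)=d^{O(1)}$ if $\epsilon>1/4$. If $\epsilon<1/4$, there are $c,m_0>0$ such that*
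$$Q_{\rm test}(\mathcal K_{d,m},\epsilon)\ge d^{\,c\log m}\qquad\text{whenever }m_0\le m\le d.$$

*Proof.* By [KOS08], every convex cone with apex at the origin is within $\epsilon$ in $L^2(\gamma_d)$ of a polynomial of degree $O(1/\epsilon^4)$. Theorem 4.1 gives the agnostic bound.

Every nonconstant $f\in\mathcal K_{d,m}$ satisfies $-1\le f\le f_0(\langle u,\cdot\rangle)$ for some unit vector $u$. Taking $p_l=-1$ and an upper polynomial for this halfspace gives $\sigma_k(f)\le1/4+\sigma_k(f_0)$. Lemma 5.4 and Theorem 4.1 then handle $\epsilon>1/4$.

Now let $\epsilon<1/4$. Choose constants $0<a<b$ with $\ell:=\frac12\gamma_1([a,b])>\epsilon$, and set
$$\eta=\frac a{3b},\qquad r=\lfloor m/2\rfloor,\qquad M=\sqrt{2\ln r},\qquad n=\Big\lfloor\frac{\eta^2\ln r}2\Big\rfloor.$$

*A moment-matching law.* Let $G$ follow the $n$-point Gauss–Hermite rule. It matches the Gaussian moments up to degree $2n-1$, and $|G|\le2\sqrt n\le\eta M$. Let $A$ be the law of $\sqrt{1-\eta^2}\,G+\eta Z$, where $Z$ is an independent standard Gaussian. Then $A$ matches the same moments. By convexity and a Gaussian integral, its density $w$ relative to $\gamma_1$ satisfies
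$$\mathbb Ew^2\le\max_{|\mu|\le2\sqrt n}\frac{e^{\mu^2/(2-\eta^2)}}{\eta\sqrt{2-\eta^2}}\le\frac{e^{4n}}\eta.$$

*The instances.* Under $\mathcal D_0$, the point $x=(x_0,x')$ is Gaussian. Its label is $-1$ if $x_0<a$, is $+1$ if $x_0>b$, and is uniform otherwise. Every hypothesis has loss at least $\ell$.

Let $U=(u_1,\dots,u_r)$ be a uniformly random orthonormal frame in $\mathbb R^{d-1}$. Let $P_i$ have density $\prod_{j\le i}w(\langle u_j,x'\rangle)$ relative to $\gamma_{d-1}$. Under $\mathcal D_U$, draw $(x_0,y)$ as in $\mathcal D_0$. Then draw $x'\sim P_r$ if $x_0\in[a,b]$ and $y=1$, and draw $x'\sim\gamma_{d-1}$ otherwise.

Consider the cone $\{x_0\ge\Theta(x')\}$, where $\Theta(x')=(b/M)\max_i|\langle u_i,x'\rangle|$. It belongs to $\mathcal K_{d,m}$. In the cases where $x'$ is Gaussian, $\Theta\to b$ in probability as $m\to\infty$, and $y=\operatorname{sign}(x_0-b)$ almost surely. In the remaining case $y=1$, and $\Theta\le3\eta b=a\le x_0$ with probability $1-o(1)$. Thus $\mathsf{opt}(\mathcal K_{d,m},\mathcal D_U)=o(1)$, uniformly in $d$ and $U$.

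*One hidden direction.* Let $d'\ge d/2$, let $|v|\le1$ on $\mathbb R^{d'}$, and put $g_u=w(\langle u,\cdot\rangle)-1$. The Hermite expansion of $w-1$ has no terms of degree below $2n$, so
$$|\mathbb E[g_ug_{u'}]|\le\langle u,u'\rangle^{2n}\,\mathbb Ew^2.$$
For independent uniform unit vectors, $\mathbb E\langle u,u'\rangle^{2n}\le(2n/d')^n$. Let $s_u$ be the sign of $\mathbb E[vg_u]$. By Cauchy–Schwarz,
$$\mathbb E_u\big|\mathbb E[vg_u]\big|=\mathbb E\big[v\,\mathbb E_u[s_ug_u]\big]\le\Big(\mathbb E_{u,u'}\big|\mathbb E[g_ug_{u'}]\big|\Big)^{1/2}\le\eta^{-1/2}\Big(\frac{4e^4n}d\Big)^{n/2}.\tag{6.1}$$

*All hidden directions.* For a query $\psi$, we have $\mathbb E_{\mathcal D_U}\psi-\mathbb E_{\mathcal D_0}\psi=\mathbb E_{P_r}v-\mathbb E_{P_0}v$, where
$$v(x')=\mathbb E_{x_0,y}\big[\psi(x_0,x',y)\,\mathbf 1\{a\le x_0\le b,\ y=1\}\big].$$
Telescope over $P_0,\dots,P_r$. In the $i$th difference, condition on $u_1,\dots,u_{i-1}$ and integrate out those coordinates. This leaves a function bounded by $1$ on a space of dimension at least $d/2$, in which $u_i$ is uniform. So (6.1) applies to each difference.

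For $m_0$ large we have $n\ge14$, $4e^4n\le d^{1/5}$ and $\eta^{-1/2}\le d$. Therefore
$$\mathbb E_U\big|\mathbb E_{\mathcal D_U}\psi-\mathbb E_{\mathcal D_0}\psi\big|\le d^{2-2n/5}\le d^{-n/4}.$$
By Markov's inequality, Lemma 2.3 applies with $\tau=\rho=d^{-n/8}$. It gives $Q_{\rm test}\ge d^{n/8}/2$, and $n=\Omega(\log m)$. ∎

### 6.2 Lipschitz networks

We use the following case of the hardness of continuous LWE, rescaled to the standard Gaussian. As in [BRST21], we suppress numerical precision.

**Theorem 6.2** ([BRST21]). *Let $s$ be a uniformly random unit vector in $\mathbb R^n$. Consider samples $(x,z)$ with $x\sim\gamma_n$ and $z=\sqrt n\langle s,x\rangle+\zeta\bmod1$, where $\zeta$ is an independent centered Gaussian of variance $n^{-2}$. Suppose a polynomial-time algorithm distinguishes these, with constant advantage, from samples in which $z$ is independent and uniform. Then GapSVP can be approximated within polynomial factors in quantum polynomial time.*

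**Theorem 6.3.** *The class $\mathcal N_d$ has VC dimension $d^{O(1)}$ and is agnostically learnable in time $d^{O(1/\epsilon^4)}$. A polynomial-time testable learner for $\mathcal N_d$, for any fixed $\epsilon<1/2$, yields a distinguisher as in Theorem 6.2.*

*Proof.* The VC bound follows from [BHLM19]. Let $F=x_0-g(x')$. This function is $\sqrt2$-Lipschitz, and $\mathbb P[|F|\le t]\le t$. Clipping $F/t$ to $[-1,1]$ gives a function within $t$ of $\operatorname{sign}F$ in $L^1$, with squared gradient norm at most $2/t^2$. Its Hermite weight above degree $k$ is therefore at most $2/(kt^2)$. Taking $t=\Theta(\epsilon)$ and $k=O(\epsilon^{-4})$ gives $L^1$ error at most $\epsilon$. Polynomial regression [KKMS08] then learns $\mathcal N_d$ in the stated time.

*The reduction.* Let $d=n^3+1$, and split $x'$ into $n^2$ blocks $x^{(j)}\in\mathbb R^n$. Draw $y$ uniformly and $x_0\sim\gamma_1$. If $y=-1$, fill the blocks with fresh Gaussians. If $y=1$, fill each block with the $x$-part of the next input sample that has $\operatorname{dist}(z,\mathbb Z)\le1/20$. A sample is kept with probability $1/10\pm o(1)$ in both cases of Theorem 6.2, so polynomially many samples suffice with high probability.

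If $z$ is independent and uniform, the resulting examples are exactly Gaussian with independent uniform labels. Every hypothesis then has loss $1/2$.

Otherwise, let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)\,\mathbf 1\{|t|\le n\}$, and define
$$g(x')=n^{-3/2}\sum_{j=1}^{n^2}\Big(\Lambda\big(\sqrt n\langle s,x^{(j)}\rangle\big)-\frac18\Big).$$
The function $\Lambda$ is $1$-Lipschitz and piecewise linear with $4n+1$ breakpoints. So $g$ uses $(4n+1)n^2\le5d$ ReLU units, and its gradient has norm at most $n^{-3/2}\cdot\sqrt n\cdot n=1$.

On a Gaussian block, $\Lambda$ has mean $1/4\pm o(1)$. On a kept block it is at most $1/20+|\zeta|$, so its mean is at most $1/20+o(1)$. Given $y$, the blocks are independent, so $g$ has variance at most $1/n$. For large $n$, its mean is at least $\sqrt n/10$ when $y=-1$ and at most $-\sqrt n/20$ when $y=1$. Hence $\operatorname{sign}(x_0-g(x'))=y$ with probability $1-o(1)$, and $\mathsf{opt}=o(1)$.

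Run the testable learner. Declare that there is a secret if it rejects, or if its hypothesis has loss below $(1/2+\epsilon)/2$ on $n$ fresh examples. By completeness, this happens with probability at most $0.1+o(1)$ when $z$ is uniform. By soundness, it happens with probability at least $0.9-o(1)$ otherwise. ∎

## 7 Discussion

### 7.1 Implications for the moment-matching approach

By Theorems 4.1 and 4.2, an invariant family of regular concepts has polynomial testable SQ complexity for every fixed $\epsilon$ if and only if $\sigma_k(\mathcal C)\to0$. By duality, this says that moment matching fools the family. The sufficient condition of [GKK23] is therefore also necessary in this setting, and no other SQ tester improves on the exponent in Theorem 1.1. Bounded Gaussian surface area, which suffices for agnostic learning [KOS08], does not suffice for testable learning, as cones show.

### 7.2 Limits of the results

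The exact exponents concern SQ algorithms at fixed $\epsilon$, and we do not determine them when $\epsilon$ equals one of the numbers $\sigma_k$ or $\alpha_k$. Only Theorem 6.3 applies to all efficient algorithms, and it is conditional. We do not know whether the separation for cones can also be based on a standard hardness assumption.

## A Proof of Lemma 4.4

Write $\tau=d^{-(k-\eta)/2}$. Let $u_j$ and $v_j$ be the projections of $u$ and $v$ onto the spherical harmonics of degree $j$. The dimension $D_j$ of that space is nondecreasing in $j$, and is $\Theta(d^j)$ for fixed $j$. Put $F_j(U)=\langle v_j,u_j\circ U\rangle$, so that
$$\langle v,u\circ U\rangle=\sum_{j\ge k}F_j(U).$$
For $d\ge3$ these spaces are inequivalent, absolutely irreducible representations of $SO(d)$. By Schur orthogonality, the $F_j$ are orthogonal and
$$\mathbb E_UF_j^2=\|u_j\|^2\|v_j\|^2/D_j.$$

Let $J=\lceil k+a\rceil$. Chebyshev's inequality handles the high degrees:
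$$\mathbb P\Big[\Big|\sum_{j\ge J}F_j\Big|>\frac\tau2\Big]\le\frac{4A^4}{\tau^2D_J}=O(d^{-a}).$$

For the remaining degrees we use hypercontractivity. In the Hilbert–Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$ [AGZ10, Appendix F]. By the theorems of Bakry–Émery and Gross [BGL14, Chapter 5], its heat semigroup satisfies
$$\|e^{t\Delta}F\|_p\le\|F\|_2\qquad\text{when }p-1=e^{(d-2)t/2}.$$
The matrix coefficient $F_j$ is an eigenfunction of $-\Delta$ with eigenvalue $j(j+d-2)/2$. Hence, for $p\ge2$ and $d\ge j+2$,
$$\|F_j\|_p\le(p-1)^{j(j+d-2)/(d-2)}\|F_j\|_2\le(p-1)^{2j}\|F_j\|_2.$$

Take $p=\max\{2,2a/\eta\}$. For $k\le j<J$ we obtain $\|F_j\|_p=O(d^{-k/2})$. Markov's inequality gives
$$\mathbb P\big[|F_j|>\tau/(2J)\big]=O(d^{-\eta p/2})=O(d^{-a}).$$
A union bound over these degrees and the high-degree sum completes the proof. ∎
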